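# A Short Convergence Proof for the Subgradient Projection Algorithm

Claude

*Autonomous unpublished manuscript*

Sreedharan's subgradient projection algorithm minimizes the maximum of finitely many differentiable convex functions under differentiable convex constraints. Assuming Slater's condition and a compact initial sublevel set, we give a short proof that the algorithm, as restated here, either stops at a minimizer or clusters only at minimizers. The proof uses three direct estimates. It extracts no subsequence and invokes no optimality condition.

## 1. INTRODUCTION

This note gives a short, self-contained proof of Theorem 2.4 of Sreedharan [10], the main result of that paper. Let $\Omega\subset\mathbb R^d$ be open and convex, and let $g_1,\dots,g_m,v_1,\dots,v_r$ be convex and differentiable on $\Omega$. The problem is

$$\text{minimize } v(x)=\max_j v_j(x)\quad\text{over}\quad X=\{x\in\Omega\mid g_i(x)\le0,\ i=1,\dots,m\}.\tag{P}$$

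Given a starting point $x_0\in X$, we keep the hypotheses of [9, 10]:

(H1) There is a point $a\in\Omega$ with $g_i(a)<0$ for every $i$ (Slater's condition).

(H2) The set $S_0=\{x\in X\mid v(x)\le v(x_0)\}$ is compact.

Condition (H2) holds when $X$ is closed and $v$ is coercive on $X$, as in [10]. It ensures that $v^*=\min_Xv$ exists. Neither strict convexity nor a Lipschitz condition on the gradients is assumed.

The proof in [10] revises seven lemmas of [9], adds an eighth, and then reuses the proof of Theorem 6.10 of [9]. Most of the effort goes into the case where the tolerances $\varepsilon_k$ stay away from zero. There one passes to nested subsequences, shows that the step lengths tend to zero, and identifies the constraints active at a cluster point. We replace all this by two observations. While the objective values stay above a level $L>v^*$, comparison with one fixed point bounds the tolerances below. While the tolerances are bounded below, one fixed step length lowers $v$ by a fixed amount.

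The ingredients are classical. Nearly binding constraints, a halved tolerance, and proofs by uniform decrease belong to the theory of feasible directions of Zoutendijk [11] and Polak [4, 5]. See also [3, 6], and Dem'yanov and Malozemov [1] for minimax problems. Treating the shifted objective as a further constraint comes from Huard's method of centres [2], and testing gradients against a Slater point is a standard device. The usual form of the classical argument works near a cluster point, derives a stationarity condition there, and then converts stationarity into optimality. Our estimates hold uniformly on $\{x\in S_0\mid v(x)\ge L\}$, so these stages are not needed either. Only this arrangement of the proof is claimed as new.

## 2. MAIN RESULT

For a nonempty closed convex set $Q$, let $N[Q]$ be its point of least Euclidean norm. It satisfies

$$q\cdot N[Q]\ge|N[Q]|^2,\qquad\forall q\in Q.\tag{2.0.1}$$

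A differentiable convex function $h$ on $\Omega$ has a continuous gradient [7, Corollary 25.5.1], and

$$\nabla h(x)\cdot(x-z)\ge h(x)-h(z),\qquad\forall x,z\in\Omega.\tag{2.0.2}$$

For $x\in X$ and $\varepsilon\ge0$, put

$$I_\varepsilon(x)=\{i\mid g_i(x)\ge-\varepsilon\},\qquad J_\varepsilon(x)=\{j\mid v_j(x)\ge v(x)-\varepsilon\},$$

$$y_\varepsilon(x)=N\big[\operatorname{conv}\{\nabla v_j(x)\mid j\in J_\varepsilon(x)\}+\operatorname{cone}\{\nabla g_i(x)\mid i\in I_\varepsilon(x)\}\big].$$

Here $\operatorname{cone}\emptyset=\{0\}$. The set in brackets is closed, being the sum of a polytope and a finitely generated cone.

**2.1. ALGORITHM.** The numbering is that of [10], where Steps 1 and 2 are deleted.

*Step 3.* Choose $\bar\varepsilon>0$ with $g_i(a)<-\bar\varepsilon$ for all $i$. Set $\varepsilon=\bar\varepsilon$ and $k=0$.

*Step 4.* If $y_0(x_k)=0$, stop.

*Steps 5–7.* While $|y_\varepsilon(x_k)|^2\le\varepsilon$, halve $\varepsilon$. Then put $\varepsilon_k=\varepsilon$ and $s_k=y_\varepsilon(x_k)$.

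*Step 8.* Let $I=I_{\varepsilon_k}(x_k)$. Put $u_k=\sum_{i\in I}\mu_i\nabla g_i(x_k)$, where the $\mu_i\ge0$ minimize $\sum_{i\in I}\mu_i$ subject to

$$\nabla g_i(x_k)\cdot u_k\ge|\nabla g_i(x_k)|,\qquad\forall i\in I.$$

If $I$ is empty, $u_k=0$. Put $M_k=|u_k|\max_j|\nabla v_j(x_k)|$.

*Step 9.* Put $\lambda_k=|s_k|^2/(2M_k+1)$ and $t_k=s_k+\lambda_ku_k$.

*Step 10.* Let $A_k$ be the interval of all $\alpha\ge0$ such that $x_k-\alpha t_k\in X$ and $g_i(x_k-\alpha t_k)\le g_i(x_k)$ for all $i\in I$.

*Step 11.* Let $\alpha_k$ be any minimizer of $v(x_k-\alpha t_k)$ over $\alpha\in A_k$.

*Step 12.* Put $x_{k+1}=x_k-\alpha_kt_k$, increase $k$ by one, and return to Step 4.

The paper [10] specifies the algorithm by reference to [9], and I have not been able to consult [9] or its predecessor [8]. The formulas for $s_k,M_k,\lambda_k,t_k$, the inequalities for $u_k$, and the line search appear in Algorithm 2.3 and the proof of Lemma 3.7 of [10]. Hypothesis (H1) and the remaining details of Steps 3, 5–8 and 10 follow my recollection of [9]. Section 4.1 shows that the proof also covers the natural variants of these steps.

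**2.2. THEOREM.** *Under* (H1) *and* (H2), *Algorithm 2.1 is well defined. Either it stops at a minimizer of* (P), *or it generates an infinite sequence in $S_0$ with $v(x_k)\to v^*$. In the latter case every cluster point of $(x_k)$ is a minimizer of* (P).

*Proof.* We use the three lemmas of Section 3. Suppose that $x_k\in S_0$ and $y_0(x_k)\ne0$. The halving ends, since $y_\varepsilon(x_k)=y_0(x_k)$ for all small $\varepsilon$. Step 8 can be carried out by Lemma 3.2. The minimum in Step 11 is attained, because $\{x_k-\alpha t_k\mid\alpha\in A_k\}\cap S_0$ is compact and contains $x_k$. So $v(x_{k+1})\le v(x_k)$ and $x_{k+1}\in S_0$, and by induction the algorithm is well defined.

If $v(x_k)>v^*$, Lemma 3.1 with $L=v(x_k)$ and $\varepsilon=0$ gives $y_0(x_k)\ne0$. Thus the algorithm can stop only at a minimizer.

Suppose it never stops, and that $L=\lim v(x_k)>v^*$. With $\eta$ as in Lemma 3.1, no tolerance $\varepsilon\le\eta$ is ever halved. Hence $\varepsilon_k\ge\min\{\bar\varepsilon,\eta/2\}$ for all $k$. Lemma 3.3 then gives $v(x_k)\to-\infty$, which is impossible. So $L=v^*$. Every cluster point lies in $S_0$ and, by continuity, has value $v^*$. ∎

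## 3. THE LEMMAS

Fix $G>0$ bounding all the $|\nabla g_i|$ and $|\nabla v_j|$ on $S_0$, and $D>0$ bounding the diameter of $S_0\cup\{a\}$. For $x\in X$, let $H(x)$ be the family of convex functions

$$g_1,\ \dots,\ g_m,\quad v_1-v(x),\ \dots,\ v_r-v(x).$$

Every $h\in H(x)$ has $h(x)\le0$. Call $h$ *$\varepsilon$-binding* if $h(x)\ge-\varepsilon$. These are exactly the functions indexed by $I_\varepsilon(x)$ and $J_\varepsilon(x)$.

**3.1. LEMMA.** *For each $L>v^*$ there is $\eta>0$ such that $|y_\varepsilon(x)|^2>\eta$ whenever $x\in S_0$, $v(x)\ge L$ and $0\le\varepsilon\le\eta$.*

*Proof.* Moving a minimizer slightly towards $a$, we get a point $z$ and a number $\delta>0$ with $v(z)\le L-2\delta$ and $g_i(z)\le-2\delta$ for all $i$. Let $x\in S_0$, $v(x)\ge L$ and $0\le\varepsilon\le\delta$. By (2.0.2), every $\varepsilon$-binding $h\in H(x)$ satisfies

$$\nabla h(x)\cdot(x-z)\ge h(x)-h(z)\ge-\varepsilon+2\delta\ge\delta.$$

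The vector $y_\varepsilon(x)$ is a nonnegative combination of these gradients with total weight at least one. Hence $y_\varepsilon(x)\cdot(x-z)\ge\delta$. Since $x,z\in S_0$, this gives $|y_\varepsilon(x)|\ge\delta/D$. Any positive $\eta<\min\{\delta,\delta^2/D^2\}$ will do. ∎

The same comparison, made with $a$ itself, controls Step 8. Fix $\gamma\in(0,1]$ with $g_i(a)\le-\bar\varepsilon-\gamma D$ for all $i$, and put $U=G^2/\gamma^2$.

**3.2. LEMMA.** *If $x_k\in S_0$, the linear program in Step 8 has a solution. Every solution gives $|u_k|\le U$ and $\nabla g_i(x_k)\cdot u_k\ge\gamma$ for all $i\in I$.*

*Proof.* We may assume $I\ne\emptyset$. By (2.0.2) and $\varepsilon_k\le\bar\varepsilon$, we have $\nabla g_i(x_k)\cdot(x_k-a)\ge\gamma D$ for $i\in I$. So every point of $Q=\operatorname{conv}\{\nabla g_i(x_k)\mid i\in I\}$ has norm at least $\gamma$. By (2.0.1), the vector $(G/\gamma^2)N[Q]$ satisfies the inequalities of Step 8, and its coefficients $\mu_i\ge0$ sum to $G/\gamma^2$. The program therefore has a solution, and its value is at most $G/\gamma^2$. Thus $|u_k|\le U$, while $\nabla g_i(x_k)\cdot u_k\ge|\nabla g_i(x_k)|\ge\gamma$. ∎

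**3.3. LEMMA.** *For each $e>0$ there is $\theta>0$ such that $v(x_{k+1})\le v(x_k)-\theta$ whenever $\varepsilon_k\ge e$.*

*Proof.* Let $\varepsilon_k\ge e$. Then $e<|s_k|^2\le G^2$ and $M_k\le GU$, so

$$|t_k|\le T:=G+G^2U,\qquad\gamma\lambda_k\ge c:=\gamma e/(2GU+1).$$

Let $j\in J_{\varepsilon_k}(x_k)$ and $i\in I_{\varepsilon_k}(x_k)$. Taking $q=\nabla v_j(x_k)$ and $q=s_k+\nabla g_i(x_k)$ in (2.0.1) yields

$$\nabla v_j(x_k)\cdot s_k\ge|s_k|^2,\qquad\nabla g_i(x_k)\cdot s_k\ge0.\tag{3.3.1}$$

Hence $\nabla v_j(x_k)\cdot t_k\ge|s_k|^2-\lambda_kM_k\ge\lambda_k$ and, by Lemma 3.2, $\nabla g_i(x_k)\cdot t_k\ge\gamma\lambda_k$. Thus

$$\nabla h(x_k)\cdot t_k\ge c\quad\text{for every }\varepsilon_k\text{-binding }h\in H(x_k).\tag{3.3.2}$$

The gradients of the $g_i$ and $v_j$ are uniformly continuous on a compact neighborhood of $S_0$ in $\Omega$. Choose $\rho>0$ such that, whenever $x\in S_0$ and $|w-x|\le\rho$, the point $w$ lies in $\Omega$ and each gradient changes by at most $c/(2T)$ between $x$ and $w$. Put

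$$\alpha=\min\{\rho/T,\ e/(GT+c)\},$$

which does not depend on $k$, and let $w=x_k-\alpha t_k$. By (2.0.2), every $h\in H(x_k)$ satisfies

$$h(w)\le h(x_k)-\alpha\nabla h(w)\cdot t_k\le h(x_k)-\alpha\nabla h(x_k)\cdot t_k+\alpha c/2.\tag{3.3.3}$$

If $h$ is $\varepsilon_k$-binding, (3.3.2) gives $h(w)\le h(x_k)-\alpha c/2$. If it is not, then $h(w)\le-e+\alpha GT+\alpha c/2\le-\alpha c/2$.

So no binding constraint increases, and $h(w)\le-\alpha c/2$ for all $h\in H(x_k)$. Therefore $\alpha\in A_k$ and $v(w)\le v(x_k)-\alpha c/2$. By Step 11, $v(x_{k+1})\le v(w)$, and we may take $\theta=\alpha c/2$. ∎

The proof of Theorem 2.2 is now complete. Lemma 3.3 also shows that $\varepsilon_k\to0$ in every infinite run, so the case analyzed in Lemmas 3.7 and 3.8 of [10] is excluded at once.

## 4. OTHER VERSIONS OF THE ALGORITHM

**4.1.** Theorem 2.2 remains true under any combination of the following changes.

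(a) The tolerance may be reset to $\bar\varepsilon$ at each iteration, and halving may be replaced by multiplication by a fixed $\beta\in(0,1)$. The lower bound for $\varepsilon_k$ becomes $\min\{\bar\varepsilon,\beta\eta\}$.

(b) The acceptance test may be $|y_\varepsilon|^2>\varphi(\varepsilon)$ or $|y_\varepsilon|^2\ge\varphi(\varepsilon)$, where $\varphi$ is positive and nondecreasing on $(0,\infty)$ and $\varphi(0+)=0$. In the situation of Lemma 3.1, the test is passed once $\varepsilon\le\eta$ and $\varphi(\varepsilon)\le\eta$. In Lemma 3.3, take $c=\gamma\varphi(e)/(2GU+1)$.

(c) Step 8 may minimize $|u_k|$ or $\sum\mu_i|\nabla g_i(x_k)|$. Each of these is at least $|u_k|$, and is at most $U$ at the feasible point found in Lemma 3.2. More generally, the rule for $u_k$ and the restriction on $\bar\varepsilon$ are used only to obtain the conclusion of that lemma.

(d) The conditions $g_i(x_k-\alpha t_k)\le g_i(x_k)$ may be dropped from Step 10. The step constructed in Lemma 3.3 still belongs to the enlarged interval.

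When all constraints are affine, neither $u_k$ nor Slater's condition is needed. The following is the counterpart of Theorem 4.2 of [10], which concerns the problem of [8].

**4.2. THEOREM.** *Let every $g_i$ be affine, and assume* (H2). *Run Algorithm 2.1 with any $\bar\varepsilon>0$ and with $u_k=0$ for all $k$. Then the conclusions of Theorem 2.2 hold.*

*Proof.* It suffices to recover Lemmas 3.1 and 3.3. In Lemma 3.3 we now have $t_k=s_k$, and we take $T=G$ and $c=e$. The binding constraints, being affine, do not increase along $-s_k$, by (3.3.1). All other members of $H(x_k)$ are handled by (3.3.3) as before.

Suppose Lemma 3.1 fails for some $L>v^*$. By compactness there are $w_n\in S_0$ and $e_n\ge0$ with

$$v(w_n)\ge L,\qquad w_n\to w\in S_0,\qquad e_n\to0,\qquad y_{e_n}(w_n)\to0.$$

Let $z$ be a minimizer. For large $n$, each $i\in I_{e_n}(w_n)$ has $g_i(w)=0$, and so $\nabla g_i\cdot(w-z)=-g_i(z)\ge0$. For $j\in J_{e_n}(w_n)$, (2.0.2) gives

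$$\nabla v_j(w_n)\cdot(w-z)\ge L-e_n-v^*-G|w-w_n|.$$

Hence $\liminf y_{e_n}(w_n)\cdot(w-z)\ge L-v^*>0$, a contradiction. ∎

The further variant for mixed constraints in Theorem 4.3 of [10] is not treated here.
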